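# One-Step FedDyn under Averaged Strong Convexity: Acceleration and the Cost of Client Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast FedDyn converges when each sampled client takes a single gradient step on its subproblem. There are $N$ convex, $L$-smooth clients, their average is $\mu$-strongly convex, and $s$ of them are sampled per round. With $\kappa=L/\mu$ and the best constant parameters, the worst-case number of rounds per digit of mean-square accuracy is
$$\Theta\Big(\frac Ns+\sqrt{\frac{N\kappa}{s}}+\frac{N-s}{s(N-1)}\,\kappa\Big).$$
One gradient per round therefore gives an accelerated rate whenever $\kappa\le Ns$. For least squares the last term disappears. For general objectives it comes from a nonlinear instability: if the penalty is below a constant multiple of $L(N-s)/(s(N-1))$, sampling noise can create a rotational force that drives the iterates away from the minimizer. This happens in dimension three, for every $s<N$, with all clients but one identical.

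## 1 Introduction

In federated learning, a server minimizes the average
$$\bar f(x)=\frac1N\sum_{i=1}^N f_i(x)$$
of objectives held by $N$ clients, and only $s$ clients respond in a given round. FedDyn [1] handles heterogeneous data by giving each client a multiplier and a proximal subproblem with penalty $\gamma$.

Dai and Yan [2] analyze FedDyn under *averaged strong convexity* (ASC), in which the $f_i$ are convex and only $\bar f$ is strongly convex. They obtain $\mathcal O((N/s+\kappa)\log\frac1\epsilon)$ rounds. Their clients run an inner gradient method to a prescribed tolerance, which costs a second logarithmic factor in gradient evaluations.

We ask what happens if the inner method is stopped after its first step. The subproblem is then far from solved when $\gamma\ll L$, so arguments based on solution accuracy do not apply. Can such small penalties still be used, and how does the answer depend on the number of sampled clients?

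The answer is governed by the variance factor of sampling without replacement,
$$\omega=\frac{N-s}{s(N-1)}.$$
We prove three results.

1. **Convergence under ASC.** One-step FedDyn converges linearly whenever $\gamma\ge128\,\omega L$. For least squares it converges for every $\gamma>0$.
2. **Divergence under partial participation.** For every $s<N$, a penalty below a small multiple of $\omega L$ makes the method diverge exponentially in mean square on an ill-conditioned smooth, strongly convex problem.
3. **Tight complexity.** Optimized over all stepsizes and penalties, the worst-case complexity factor is $\Theta(N/s+\sqrt{N\kappa/s}+\omega\kappa)$. For least squares it is $\Theta(N/s+\sqrt{N\kappa/s})$.

Section 2 discusses earlier work, and Section 3 fixes notation and assumptions. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2 Related Work

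Exact FedDyn is a minibatch form of Point-SAGA [4]. When every $f_i$ is strongly convex, Condat and Richtárik [5] prove the complexity factor $N/s+\sqrt{N\kappa/s}$. The methods 5GCS [6] and REC-FedDyn [3] retain this factor with approximate solves, under the same assumption. The parallel gradient bound for REC-FedDyn has the factor $\max\{N/s,\kappa^{3/4}(N/s)^{1/4}\}\log(2+\kappa s/N)$. A one-gradient variant of FedDyn appears already in [1, Appendix C.1], with the same unaccelerated guarantees as the original method.

Sun et al. [7] observe that finitely many local steps turn the multipliers into a momentum term. Our sequence $z^r$ is a partial-participation version of their auxiliary sequence. One-step FedDyn also resembles SAGA [8] with the damped table update of dual-free SDCA [9]. Other combinations of momentum and minibatch variance reduction are studied in [10, 11].

Purpose-built methods such as random gradient extrapolation [12] and Varag [13] attain the optimal finite-sum gradient complexity. The linear rate of the former uses a strongly convex regularizer, and the latter periodically evaluates all $N$ gradients. Our lower bound is specific to one-step FedDyn. On least squares, averaging gradients is the same as averaging query points, as is done in [12], and our least-squares proof adds a cross term to an energy of the type used there.

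A gap between quadratic and general objectives is known for the deterministic heavy-ball method [14, 15]. Nesterov's method can fail on finite sums [16], and several local steps can produce a non-conservative server field [17]. The instability found here occurs with one local step, and it vanishes both for least squares and under full participation. Its design draws on transport by state-dependent diffusion [18]. Its proof combines a Chetaev-type instability function with the perturbed test function method [19].

## 3 Preliminaries

**Notation.** Norms are Euclidean, and $\|x\|_H^2=\langle x,Hx\rangle$. The $\sigma$-field $\mathcal F_r$ is generated by the client samples drawn before round $r$. We take $N\ge2$ and $1\le s\le N$. For a local stepsize $\eta>0$ and a penalty $\gamma>0$, put
$$p=\frac sN,\qquad \theta=\eta\gamma,\qquad a=p\theta,\qquad \beta=\min\Big\{a,\frac\mu\gamma\Big\}.$$

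**Assumption 1 (Smoothness).** Every $f_i:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient.

**Assumption 2 (ASC).** Every $f_i$ is convex, and $\bar f$ is $\mu$-strongly convex with $0<\mu<L$.

We write $x^*$ for the minimizer of $\bar f$. The gradients $\nabla f_i(x^*)$ need not vanish.

## 4 One-Step FedDyn under Averaged Strong Convexity

> **Algorithm 1 (One-step FedDyn).** Start from $x^0=y^0$, $h^0=0$ and $\lambda_i^0=0$. In round $r$:
>
> 1. Draw a uniformly random set $S^r$ of $s$ clients, independently of the past.
> 2. Each $i\in S^r$ computes
> $$x_i^{r+1}=y^r-\eta\big(\nabla f_i(y^r)-\lambda_i^r\big),\qquad \lambda_i^{r+1}=\lambda_i^r-\gamma(x_i^{r+1}-y^r).$$
> The other multipliers are unchanged.
> 3. The server sets
> $$x^{r+1}=\frac1s\sum_{i\in S^r}x_i^{r+1},\qquad h^{r+1}=h^r-p\gamma(x^{r+1}-y^r),\qquad y^{r+1}=x^{r+1}-\frac{h^{r+1}}\gamma.$$

For $\eta=1/(L+\gamma)$, the point $x_i^{r+1}$ is exactly the first iterate of the inner solver in [2]. The analysis uses the sequences
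$$G^r=\frac1s\sum_{i\in S^r}\big(\nabla f_i(y^r)-\lambda_i^r\big),\quad v^r=\frac{h^r}\gamma,\quad m^r=y^r+\frac{v^r}p,\quad z^r=y^r-\frac{1-\theta-a}{a}\,v^r.$$

**Lemma 1 (Server recursions).** Algorithm 1 satisfies
$$v^{r+1}=v^r+p\eta G^r,\qquad m^{r+1}=(1-p)m^r+p(y^r-\eta G^r),\qquad z^{r+1}=z^r-\frac{h^r+G^r}{\gamma}.$$
Given $\mathcal F_r$, the vector $G^r$ has mean $\nabla\bar f(y^r)-h^r$ and variance at most $\frac\omega N\sum_i\|\nabla f_i(y^r)-\lambda_i^r\|^2$.

**Proof strategy.** The server behaves like an oscillator with velocity $-v^r$ and friction $a$. For the upper bound, we measure potential energy at the moving average $m^r$, which receives only a fraction $p$ of each noisy step. Sampling then adds energy at a relative rate $\mathcal O(p\eta\omega L)$, and friction removes it once $\gamma\gtrsim\omega L$.

For the lower bound, sampling noise excites one stiff coordinate. The noise level and the stiffness both depend on the angle of two soft coordinates, with different phases. On average this produces a torque, and the angular momentum grows when friction is too weak.

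### 4.1 Convergence

**Theorem 2 (Convergence under ASC).** Let Assumptions 1 and 2 hold.

**(i) General objectives.** Suppose $\eta\le1/(L+\gamma)$ and $\gamma\ge128\,\omega L$. Define
$$\Psi^r=\frac{20-3\theta}{16}\big(\bar f(m^r)-\bar f(x^*)\big)+\frac{\gamma}{2a}\|v^r\|^2+\frac{a\gamma}8\|z^r-x^*\|^2+\frac1{16LN}\sum_i\|\lambda_i^r-\nabla f_i(x^*)\|^2.$$
Then, for all $r\ge0$,
$$\mathbb E[\Psi^{r+1}\mid\mathcal F_r]\le\Big(1-\frac\beta{20}\Big)\Psi^r,\qquad \|x^r-x^*\|^2\le\frac{16}{a\gamma}\Psi^r.$$

**(ii) Least squares.** Suppose $f_i(x)=\frac12\|A_ix-b_i\|^2$ and $\eta\le1/(2(L+\gamma))$. Then, for every $\gamma>0$,
$$\mathbb E\|x^r-x^*\|^2\le\frac97\Big(1-\frac\beta{20}\Big)^r\Big[\|x^0-x^*\|^2+\frac4{a\gamma N}\sum_i\big(f_i(x^*)-\min f_i\big)\Big].$$

The proof is in Appendix B.

**Consequences of Theorem 2.**

- **Almost sure convergence.** In both cases $\sum_r\mathbb E\|x^r-x^*\|^2<\infty$, so $x^r\to x^*$ almost surely.
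- **Rounds and gradients.** In (i), choose
$$\gamma=\max\big\{128\,\omega L,\sqrt{\mu L/p}\big\},\qquad\eta=\frac1{L+\gamma}.\tag{1}$$
Then $1/\beta\le\gamma/\mu+(1+L/\gamma)/p$ and $L/(a\gamma)\le\kappa+\sqrt{\kappa/p}$. Put $\Delta_0=\|x^0-x^*\|^2+\frac1{NL^2}\sum_i\|\nabla f_i(x^*)\|^2$. Mean-square error $\epsilon<\Delta_0$ is reached after
$$\mathcal O\Big(\Big(\frac Ns+\sqrt{\frac{N\kappa}s}+\omega\kappa\Big)\log\frac{(\kappa+N/s)\Delta_0}{\epsilon}\Big)$$
rounds. This is also the number of parallel gradient evaluations.

**Remark 1.** For $\kappa\le Ns$, this matches the round factor proved in [3, 5, 6], using one gradient per round and no local strong convexity. For example, let $N=2s$ and $\kappa=s^2$. Up to logarithms, the parallel gradient bounds are $\kappa$ in [2], $\kappa^{3/4}$ in [3], and $\kappa^{1/2}$ here.

### 4.2 Divergence

The restriction on $\gamma$ in Theorem 2(i) is necessary up to a constant, although part (ii) shows that least squares cannot reveal it.

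**Theorem 3 (Divergence for small penalties).** There is an absolute constant $c>0$ with the following property. Suppose
$$s<N,\qquad\eta\le\frac2L,\qquad\gamma\le c\,\omega L,\qquad\mu\le\frac{c\,\eta L^2}{Ns}.$$
Then there are $L$-smooth, $\mu$-strongly convex functions $f_1,\dots,f_N$ on $\mathbb R^3$ and a starting point for which Algorithm 1 satisfies
$$\limsup_{r\to\infty}\big(\mathbb E\|x^r-x^*\|^2\big)^{1/r}>1.$$
The functions share a minimizer, $f_2=\dots=f_N$, and $f_1-f_2$ is the square of a linear form.

The proof is in Appendix C.

### 4.3 Optimal Tuning

Fix $N,s,L,\mu$ and define
$$\varrho(\eta,\gamma)=\sup\ \limsup_{r\to\infty}\big(\mathbb E\|x^r-x^*\|^2\big)^{1/(2r)}.$$
The supremum is over all dimensions, starting points and objectives satisfying Assumptions 1 and 2. The *complexity factor* is $\mathcal T=1/(1-\varrho)$ if $\varrho<1$, and $\mathcal T=\infty$ otherwise. Define $\mathcal T_{\rm LS}$ in the same way using least-squares objectives only.

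**Theorem 4 (Tight complexity).** With absolute implied constants,
$$\inf_{\eta,\gamma>0}\mathcal T=\Theta\Big(\frac Ns+\sqrt{\frac{N\kappa}s}+\frac{N-s}{s(N-1)}\kappa\Big),\qquad \inf_{\eta,\gamma>0}\mathcal T_{\rm LS}=\Theta\Big(\frac Ns+\sqrt{\frac{N\kappa}s}\Big).$$

The proof is in Appendix D.

**Remark 2.** For $s\le N/2$, one-step FedDyn attains the accelerated factor exactly when $s\gtrsim\kappa/N$. For fixed $N$ and $\kappa\to\infty$, a single absent client per round changes the optimal factor from $\Theta(\sqrt\kappa)$ to $\Theta(\kappa/N^2)$.

## 5 Conclusions

Under ASC, FedDyn can be accelerated without solving its subproblems. With one local gradient step, the smallest safe penalty on ill-conditioned problems has order $\omega L$. This adds a term $\omega\kappa$ to the complexity that no choice of constant parameters removes. We have not optimized the constants, and our divergence result is in mean square. The almost sure threshold and the effect of several local steps under partial participation are not addressed.

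## Appendix A Preliminary Lemmas

We drop the round index and mark the next iterate by $+$. In one-step computations, $\mathbb E$ is conditional on $\mathcal F_r$ and $\Delta$ denotes the increment. We use the standard sampling identity: for fixed vectors $d_i$ with mean $\bar d$,
$$\mathbb E\Big\|\frac1s\sum_{i\in S}d_i-\bar d\Big\|^2=\frac\omega N\sum_i\|d_i-\bar d\|^2\le\frac\omega N\sum_i\|d_i\|^2.\tag{2}$$

**Proof of Lemma 1.** The updates preserve $h=\frac1N\sum_i\lambda_i$ and give
$$x=y+v,\qquad x^+=y-\eta G,\qquad v^+=v+p\eta G,\qquad y^+=y-v^+-\eta G.\tag{3}$$
Hence $\Delta y=-v-(1+p)\eta G$. It follows that $\Delta m=-v-p\eta G=p(y-\eta G-m)$ and
$$\Delta z=-v-\big[(1+p)\theta+1-\theta-a\big]\frac G\gamma=-\frac{h+G}\gamma.$$
The mean and variance of $G$ follow from uniform sampling and (2). ∎

## Appendix B Convergence under ASC

Translate so that $x^*=0$. Replace $f_i$ by $f_i-f_i(0)-\langle\nabla f_i(0),\cdot\rangle$ and $\lambda_i$ by $\lambda_i-\nabla f_i(0)$. This leaves $G,h,x,y$ unchanged and makes $f_i(0)=0$ and $\nabla f_i(0)=0$. Put
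$$q=1-\theta,\qquad g=\nabla\bar f(y),\qquad \bar G=g-h,\qquad\sigma^2=\mathbb E\|G-\bar G\|^2.$$
A sampled client sets $\lambda_i^+=q\lambda_i+\theta\nabla f_i(y)$.

**Proof of Theorem 2(i).** The stepsize condition says $\eta L\le q$. Lemma 1, convexity and smoothness give
$$\mathbb E\Delta\bar f(m)\le p\big(\bar f(y)-\bar f(m)\big)+p\eta\Big[-\langle g,\bar G\rangle+\frac q2(\|\bar G\|^2+\sigma^2)\Big].$$
We use this inequality in two ways. Convexity gives $p(\bar f(y)-\bar f(m))\le-\langle g,v\rangle$, so
$$\mathbb E\Delta\bar f(m)\le-\langle g,v\rangle+p\eta\Big[-\langle h,\bar G\rangle-\|\bar G\|^2+\frac q2(\|\bar G\|^2+\sigma^2)\Big].\tag{4}$$
Alternatively, $-\langle h,\bar G\rangle-\frac12\|\bar G\|^2\le\frac12\|h\|^2$ gives
$$\mathbb E\Delta\bar f(m)\le p\big(\bar f(y)-\bar f(m)\big)+\frac{p\eta}2(\|h\|^2+\sigma^2).\tag{5}$$
Expanding squares in Lemma 1 yields
$$\frac\gamma{2a}\mathbb E\Delta\|v\|^2=\langle g,v\rangle-\gamma\|v\|^2+\frac{p\eta}2(\|\bar G\|^2+\sigma^2),\tag{6}$$
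$$\frac{a\gamma}2\mathbb E\Delta\|z\|^2=-a\langle g,y\rangle+q\langle g,v\rangle+\frac{p\eta}2(\|\bar G\|^2-\|h\|^2+\sigma^2).\tag{7}$$

Add (4), (5), (6) and (7) with weights $1+q/4$, $\theta/16$, $1$ and $1/4$. The terms $\langle g,v\rangle$ cancel. The terms containing $\bar G$ sum to
$$-p\eta\Big[\frac{4+q}4\langle h,\bar G\rangle+\frac{\theta(3+q)}8\|\bar G\|^2\Big]\le\frac{p(4+q)^2}{8(3+q)}\gamma\|v\|^2\le\frac{25}{32}\gamma\|v\|^2.$$
The $\|h\|^2$ term from (5) contributes at most $\gamma\|v\|^2/32$. The total coefficient of $\sigma^2$ is at most $2p\eta$.

Let $\Lambda=\frac1N\sum_i\|\lambda_i\|^2$. Cocoercivity gives $\frac1N\sum_i\|\nabla f_i(y)\|^2\le L\langle g,y\rangle$. Convexity of the squared norm, Lemma 1 and $\gamma\ge128\,\omega L$ then give
$$\mathbb E\Delta\Lambda\le a\big(L\langle g,y\rangle-\Lambda\big),\qquad 2p\eta\sigma^2\le\frac a{32L}\big(L\langle g,y\rangle+\Lambda\big).$$
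Since $\bar f(y)\le\langle g,y\rangle$ and $\mu\|y\|^2\le\langle g,y\rangle$, we obtain
$$\mathbb E\Delta\Psi\le-\frac a{16}\bar f(m)-\frac{3\gamma}{16}\|v\|^2-\frac{3a\mu}{32}\|y\|^2-\frac a{32L}\Lambda.$$
On the other hand, $\|z\|^2\le2\|y\|^2+2\|v\|^2/a^2$ implies
$$\Psi\le\frac54\bar f(m)+\frac{3\gamma}{4a}\|v\|^2+\frac{a\gamma}4\|y\|^2+\frac\Lambda{16L}.$$
Comparing coefficients proves the contraction. The bound on $\|x\|^2$ follows from $x=z+qv/a$. ∎

**Proof of Theorem 2(ii).** Let $H_i=A_i^\top A_i$ and $H=\frac1N\sum_iH_i\succeq\mu I$. The shifted initial multiplier lies in the range of $H_i$. We can therefore write $\lambda_i=H_i\xi_i$, where $\xi_i^+=q\xi_i+\theta y$ for sampled clients. Put
$$\Xi=\frac1N\sum_i\|\xi_i\|_{H_i}^2,\qquad D=\frac1N\sum_i\|y-\xi_i\|_{H_i}^2,\qquad t=\langle h,y\rangle-\Xi.$$
Then $\langle\bar G,y\rangle=D+t$, $\ \mathbb E\Delta\Xi=a(2t+\theta D)$ and $\mathbb E\|G\|^2\le LD$. By (3),
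$$\frac\gamma2\mathbb E\Delta\|x\|^2=-\langle h+\theta\bar G,y\rangle-\frac\gamma2\|v\|^2+\frac{\theta\eta}2\mathbb E\|G\|^2.$$
Because $\theta+\eta L\le\frac12$, the energy $\mathcal P=\frac\gamma2\|x\|^2+\frac{1+\theta}{2a}\Xi$ satisfies
$$\mathbb E\Delta\mathcal P\le-\Xi-\frac\gamma2\|v\|^2-\frac\theta4D.\tag{8}$$

For any index set $I$ and vectors $d_i$, Cauchy–Schwarz gives
$$\Big\|\frac1N\sum_{i\in I}H_id_i\Big\|_{H^{-1}}^2\le\frac1N\sum_{i\in I}\|d_i\|_{H_i}^2.$$
Thus $\|h\|_{H^{-1}}^2\le\Xi$, $\ \|\bar G\|_{H^{-1}}^2\le D$ and $\mathbb E\|G\|_{H^{-1}}^2\le D/p$. For the cross term $\mathcal C=\langle h,H^{-1}x\rangle$, it follows that
$$\begin{aligned}\mathbb E\Delta\mathcal C&=a\|y\|^2-a\langle h,H^{-1}y\rangle-\frac1\gamma\|h\|_{H^{-1}}^2-\eta\langle h,H^{-1}\bar G\rangle-a\eta\,\mathbb E\|G\|_{H^{-1}}^2\\&\ge\frac a2\|y\|^2-\Big(\frac a{2\mu}+\frac3{2\gamma}\Big)\Xi-\frac{3\theta}{2\gamma}D.\end{aligned}$$

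Set $\mathcal P'=\mathcal P-\frac{\beta\gamma}{8a}\mathcal C$. Since $|\mathcal C|\le\|x\|\sqrt{\Xi/\mu}$ and $\beta^2\le a\mu/\gamma$, we have $\frac78\mathcal P\le\mathcal P'\le\frac98\mathcal P$. Combining with (8),
$$\mathbb E\Delta\mathcal P'\le-\frac{\beta\gamma}{16}\|y\|^2-\frac\gamma2\|v\|^2-\frac34\Xi\le-\frac\beta{16}\mathcal P\le-\frac\beta{18}\mathcal P'.$$
In the original variables, $\Xi^0=\frac2N\sum_i(f_i(x^*)-\min f_i)$. Iterating proves the claim. ∎

## Appendix C Divergence under Partial Participation

We prove Theorem 3. Three small absolute constants $b$, $\alpha$ and $c$ are chosen in that order. The letter $C$ and the constants in $O(\cdot)$ are absolute and do not depend on these three.

Call a function *regular* if it is positively homogeneous of degree two and its gradient is $C$-Lipschitz. A map that is positively homogeneous of degree one and Lipschitz on the unit sphere is Lipschitz everywhere. Hence $q_1q_2/q_3$, extended by zero at the origin, is regular whenever $q_1,q_2,q_3$ are regular and $q_3\ge\frac14\|\cdot\|^2$.

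### C.1 The objectives

Put
$$\nu=1-p,\quad\ell=\frac{\alpha^2L}4,\quad\rho=\frac{\eta\ell}N,\quad\delta=\sqrt{p\rho},\quad\Omega=\alpha\rho,\quad\varepsilon=\frac\Omega\delta.$$
Since $s\nu\ge\frac12$ and $\eta\le2/L$,
$$\frac\rho{p\nu}\le\alpha^2,\qquad\delta\le\frac\delta p=\frac\rho\delta\le\alpha,\qquad\frac\Omega p\le\alpha^3,\qquad\varepsilon\le1.\tag{9}$$
Also $\omega\le2\nu/s$, so the assumption on $\gamma$ gives
$$a\le8c\alpha^{-2}\rho\nu.\tag{10}$$
We take $c$ small enough that $a\le\alpha^4\rho\nu$ and $\theta\le1$.

For $X\in\mathbb R^2$, let $k=\|X\|^2$ and let $\phi$ be its polar angle, with $\phi=0$ at the origin. For $w\in\mathbb R$, define the regular functions
$$\psi_0(X,w)=-\frac{X_1X_2w^2}{k+w^2},\qquad\psi(X,w)=\psi_0(X,w)+b^2k\Big(\frac{\sin2\phi}8+\frac{\sin4\phi}{32}\Big).$$
On $\mathbb R^3$, set
$$\Phi(Y)=\frac12\|Y\|^2+\alpha\psi\big(\sqrt\nu\,Y_{1:2},Y_3\big),\qquad B(Y)=\frac b2(Y_1+Y_3)^2.$$
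With $P=\operatorname{diag}(\varepsilon,\varepsilon,1)$, the client objectives are
$$f_i(y)=\ell\,\varphi_i(Py),\qquad\varphi_i=\frac{\Phi-B}N+\mathbf 1_{\{i=1\}}B.$$

For $b\le\frac18$ and small $\alpha$, the function $\Phi-B$ is $\frac12$-strongly convex and $2$-smooth. Each $f_i$ is therefore $L$-smooth, is minimized at $0$, and is strongly convex with modulus
$$\frac{\ell\varepsilon^2}{2N}=\frac{\alpha^6\eta L^2}{32Ns}.$$
This is at least $\mu$ when $c\le\alpha^6/32$.

### C.2 The recursion

Use the state $Z=(X,U,w,u)\in\mathbb R^6$, where
$$X=\varepsilon\sqrt\nu\,y_{1:2},\qquad U=-\frac{\sqrt\nu}\delta v_{1:2},\qquad w=y_3,\qquad u=-\frac{v_3}\delta.$$
Write $\lambda_i=\ell P\tilde\lambda_i$ and define
$$\xi=\frac{\mathbf 1_{\{1\in S\}}-p}{p\sqrt\nu},\qquad J=b(X_1+\sqrt\nu\,w),\qquad W=\frac1p\sum_{i\in S}\tilde\lambda_i,\qquad\tilde\Lambda=\nu\sum_i\|\tilde\lambda_i\|^2.$$
Then $\mathbb E\xi=0$, $\ \delta^2\mathbb E\xi^2=\rho$, $\ \delta|\xi|\le\alpha$ and $\sqrt\nu\,\mathbb E|\xi|\le2$. We have
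$$G=\frac\ell NP\big[\nabla\Phi(Py)+\xi J(1,0,1)-W\big],$$
so (3) becomes
$$\begin{aligned}u^+&=u-\delta g_w,& w^+&=w+\delta u^+-\rho g_w,\\ U^+&=U-\Omega g_X,& X^+&=X+\Omega U^+-\frac{\Omega^2}pg_X,\end{aligned}\tag{11}$$
where
$$g_w=w+\alpha\partial_w\psi_0+\xi J-W_3,\qquad g_X=X+\alpha\nu\nabla_X\psi+\sqrt\nu\big(\xi J(1,0)-W_{1:2}\big).$$

Let $\hat Z=(\hat X,\hat U,\hat w,\hat u)$ be the result of (11) with $W$ replaced by zero. By (9),
$$\|\hat Z-Z\|\le C\delta(1+|\xi|)\|Z\|\le C\alpha\|Z\|,\qquad\mathbb E\|\hat Z-Z\|^2\le C\rho\|Z\|^2.\tag{12}$$
The identity $h=\frac1N\sum_i\lambda_i$ gives $\delta\,\mathbb EW_3=-au$ and $\Omega\sqrt\nu\,\mathbb EW_{1:2}=-aU$. By (2), the variance of $W$ is at most $2\tilde\Lambda/p$. Hence $e=Z^+-\hat Z$ satisfies
$$\|\mathbb Ee\|\le Ca\|Z\|,\qquad\mathbb E\|e\|^2\le C\big(a^2\|Z\|^2+\rho\tilde\Lambda\big).\tag{13}$$
The multiplier update is a convex combination, so
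$$\mathbb E\Delta\tilde\Lambda\le a\nu\sum_i\|\nabla\varphi_i(Py)\|^2\le Ca\|Z\|^2.\tag{14}$$

### C.3 Angular momentum

Write $X\wedge U=X_1U_2-X_2U_1$. Equation (11) gives the exact identity
$$\Delta(X\wedge U)=-\Omega\,X\wedge g_X-\frac{\Omega^2}p\,g_X\wedge U.$$
We have $\mathbb Eg_X=X+\alpha\nu\nabla_X\psi+aU/\Omega$ and $X\wedge\nabla_X\psi=\partial_\phi\psi$. With the torque $T=-\partial_\phi\psi$, the bounds (9) and $a\le\alpha^4\rho\nu$ give
$$\frac{\mathbb E\Delta(X\wedge U)}{\alpha^2\nu}=\rho T+O(\alpha\rho\|Z\|^2).\tag{15}$$

Put $\chi=\cos2\phi$, $\ E_0=\frac12(w^2+u^2)$ and $R_0=E_0^2/(k+E_0)$. Direct calculation gives
$$-\partial_\phi\psi_0=\chi\frac{kw^2}{k+w^2},\qquad\frac{\chi X_1^2}2=k\Big(\frac18+\frac{\cos2\phi}4+\frac{\cos4\phi}8\Big).$$
Since $w^4/(k+w^2)\le4R_0$,
$$T=\frac{b^2}8k+\chi\Big(w^2-\frac{b^2}2X_1^2\Big)+O(R_0).\tag{16}$$
The first term is the mean torque. We now construct a corrector that compensates for the other two.

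### C.4 The stiff coordinate

For a function $Q$ of $Z'=(X,w,u)$, define its drift with $X$ frozen:
$$\mathcal DQ=\rho^{-1}\,\mathbb E\big[Q(X,\hat w,\hat u)-Q(X,w,u)\big].$$
Let $V=\frac12w^2+\alpha\psi_0$ and $F=\partial_wV=w+O(\alpha\|Z'\|)$. Then
$$\hat u-u=-\delta(F+\xi J),\qquad\hat w-w=\delta u-(\delta^2+\rho)(F+\xi J),$$
$$V(X,\hat w)-V(X,w)=F(\hat w-w)+\tfrac12(1+O(\alpha))(\hat w-w)^2.$$
Using $\delta^2\le\rho\le\alpha\delta$, we obtain
$$\begin{aligned}\rho\,\mathcal D(\tfrac12u^2)&=-\delta uF+\tfrac12\delta^2F^2+\tfrac12\rho J^2,\\ \rho\,\mathcal DV&=\delta uF-(\delta^2+\rho)F^2+\tfrac12\delta^2u^2+O(\alpha\rho\|Z\|^2),\\ \rho\,\mathcal D(wu)&=\delta(u^2-w^2)+O(\alpha\delta\|Z\|^2).\end{aligned}$$
Define
$$E_1=\frac12u^2+V-\frac\delta2wu,\qquad E_2=E_1-\frac\rho{2\delta}wu.$$
Both lie between $E_0/2$ and $2E_0$ for small $\alpha$, because $|\psi_0|\le w^2/2$. The terms $\delta uF$ cancel exactly, and
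$$\mathcal DE_1=\tfrac12J^2-w^2+O(\alpha\|Z\|^2),\qquad\mathcal DE_2=\tfrac12J^2-E_0+O(\alpha\|Z\|^2).\tag{17}$$

Write $\hat E_j=E_j(X,\hat w,\hat u)$ for $j=1,2$. Before expectations are taken, the same expansions give
$$\hat E_j-E_j=-\delta\xi Ju+O\big(\alpha\delta(1+|\xi|)\|Z'\|^2\big).$$
Since $J^2\le2b^2\|Z'\|^2$ and $k+E_j\ge\frac14\|Z'\|^2$,
$$\frac{\mathbb E(\hat E_j-E_j)^2}{k+E_j}\le C\rho\big(b^2E_0+\alpha\|Z\|^2\big).\tag{18}$$
If $Z'=0$, all these increments vanish and we read the quotient as zero.

Next let $R_j=\tau(E_j)$, where $\tau(t)=t^2/(k+t)$. For $k>0$ and $t,t'\ge0$,
$$0\le\tau(t')-\tau(t)-\tau'(t)(t'-t)=\frac{k^2(t'-t)^2}{(k+t)^2(k+t')}\le\frac{(t'-t)^2}{k+t}.$$
For $k=0$ the function $\tau$ is linear and there is no remainder. Moreover, $\tau'(E_j)$ lies between $\frac12$ and $4$ times $E_0/(k+E_0)$. Thus (17) and (18) imply
$$|\mathcal DR_1|\le C\big(R_0+b^2E_0+\alpha\|Z\|^2\big),\qquad\mathcal DR_2\le-\tfrac12R_0+C\big(b^2E_0+\alpha\|Z\|^2\big).\tag{19}$$

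### C.5 The corrector

For an absolute constant $M$, set
$$Q=\chi(E_1-R_1)-MR_2-\frac{E_2}{32}.$$
This function is regular, because $\chi(E_1-R_1)=(X_1^2-X_2^2)E_1/(k+E_1)$. Fix $M$ so large that the term $MR_0/2$ from (19) absorbs the $O(R_0)$ errors in (16) and (19). The terms $\chi w^2$ cancel, leaving
$$T+\mathcal DQ\ge\frac{b^2}8k+\frac\chi2(J^2-b^2X_1^2)+\frac{E_0}{32}-\frac{J^2}{64}-C\big(b^2E_0+\alpha\|Z\|^2\big).$$
We have $|J^2-b^2X_1^2|\le b^3k+4bE_0$ and $J^2\le2b^2k+4b^2E_0$. Fixing $b$ sufficiently small therefore gives
$$T+\mathcal DQ\ge\frac{b^2}{16}(k+E_0)-C\alpha\|Z\|^2.\tag{20}$$

We now restore the motion of $X$. By (9), (11) and $\sqrt\nu\,\mathbb E|\xi|\le2$, we have $\mathbb E\|\hat X-X\|\le C\Omega\|Z\|$. By regularity and (12), replacing $X$ by $\hat X$ changes $\mathbb EQ(X,\hat w,\hat u)$ by $O(\alpha\rho\|Z\|^2)$. Equation (11) also gives
$$\mathbb E\langle\hat X,\hat U\rangle-\langle X,U\rangle=\Omega(\|U\|^2-k)+O(\alpha\Omega\|Z\|^2).$$
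Let $\mathcal B=Q+\frac{b^2}{32\alpha}\langle X,U\rangle$. Since $\|Z\|^2=k+\|U\|^2+2E_0$, inequality (20) yields
$$\rho T+\mathbb E\mathcal B(\hat Z)-\mathcal B(Z)\ge\rho\Big(\frac{b^2}{32}-C\alpha\Big)\|Z\|^2.\tag{21}$$

It remains to restore $W$. The gradient of $\mathcal B$ is $(C/\alpha)$-Lipschitz, so
$$\mathcal B(Z^+)-\mathcal B(\hat Z)=\langle\nabla\mathcal B(Z),e\rangle+O\big(\alpha^{-1}(\|\hat Z-Z\|\|e\|+\|e\|^2)\big).$$
Apply $\|\hat Z-Z\|\|e\|\le\alpha^2\|\hat Z-Z\|^2+\alpha^{-2}\|e\|^2$, followed by (12), (13) and $a\le\alpha^4\rho$. This gives
$$\big|\mathbb E\mathcal B(Z^+)-\mathbb E\mathcal B(\hat Z)\big|\le C\alpha\rho\|Z\|^2+C\alpha^{-3}\rho\tilde\Lambda.\tag{22}$$

### C.6 Exponential growth

Let $\mathcal A_0=(X\wedge U)/(\alpha^2\nu)+\mathcal B$, and fix $\alpha$ sufficiently small relative to $b^2$. By (14), (15), (21) and (22), there are absolute constants $c_1,C_1>0$, independent of $c$, such that
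$$\mathbb E\Delta\mathcal A_0\ge2c_1\rho\|Z\|^2-C_1\rho\tilde\Lambda,\qquad\mathcal A_0\le\frac{C_1}\nu\|Z\|^2,\qquad\mathbb E\Delta\tilde\Lambda\le C_1a\|Z\|^2.$$
Set
$$\mathcal A=\mathcal A_0-\frac{C_1^2}{c_1\nu}\tilde\Lambda,\qquad\zeta=\frac{c_1\rho\nu}{C_1}>0.$$
By (10), we can choose $c$ so that $C_1^3a\le c_1^2\rho\nu$. Then, at every state,
$$\mathbb E\Delta\mathcal A\ge c_1\rho\|Z\|^2-C_1\rho\tilde\Lambda\ge\zeta\mathcal A.$$

The initialization of Algorithm 1 gives $U=0$, $u=0$ and $\tilde\Lambda=0$. Choose $y^0$ so that $X=(1,0)$ and $w^2=2t$ with $t>0$ small. Then
$$\mathcal A^0=\frac{t-Mt^2}{1+t}-\frac t{32}>0.$$
Taking total expectations, $\mathbb E\|Z^r\|^2\ge(\nu/C_1)(1+\zeta)^r\mathcal A^0$.

Finally, (3) gives $v^+=(1-p)v-p(x^+-x)$. Suppose that $\mathbb E\|x^r\|^2$ were bounded by a multiple of $(1+\zeta')^r$ with $0<\zeta'<\zeta$. Minkowski's inequality would give a bound of the same form for $v^r$, hence for $y^r=x^r-v^r$ and for $Z^r$. This contradicts the growth just proved. ∎

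## Appendix D Complexity under Optimal Tuning

**Proof of Theorem 4.** Theorem 2 bounds the complexity factor by $40/\beta$. The upper bounds follow from (1) in the general case, and from $\gamma=\sqrt{\mu L/p}$ and $\eta=1/(2(L+\gamma))$ for least squares.

For the lower bounds, take $f_i(x)=\frac\sigma2x^2$ on $\mathbb R$ and $x^0=1$. Here $\sigma\in[\mu,L]$ is any value with $\eta(\sigma+\gamma)\ne1$. Put $t=\eta\sigma$. By (3), the pair $(\mathbb Ey^r,\mathbb Ev^r)$ evolves by the matrix
$$\begin{pmatrix}1-(1+p)t&(1+p)\theta-1\\ pt&1-a\end{pmatrix}.$$
Its eigenvalues are $1-z$, where $z$ is a root of
$$\Pi(z)=z^2-Kz+pt,\qquad K=(1+p)t+a.$$
We have $\mathbb Ex^0=1$, $\ \mathbb Ex^1=1-t$ and $\Pi(t)=pt(1-t-\theta)\ne0$. Hence neither eigenvalue is absent from the sequence $\mathbb Ex^r$. Jensen's inequality gives $\varrho\ge|1-z|$ for both roots.

If $\eta L>2$, choose $\sigma$ with $t>2$. Then $\Pi(2)<0$, so $\varrho>1$. We may therefore assume $\eta\le2/L$.

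If the roots are real, the smaller one is at most $\min\{K/2,2pt/K\}$. Otherwise $K<4pt/K$ and $|1-z|^2\ge1-K$, which implies $|1-z|\ge1-K$. In both cases,
$$1-\varrho\le\min\Big\{K,\frac{4pt}K\Big\}\le\min\Big\{4p,\ 2\sqrt{pt},\ \frac{4\sigma}\gamma\Big\}.$$
These examples are least-squares problems. Letting $\sigma\downarrow\mu$ gives
$$\mathcal T\ge\mathcal T_{\rm LS}\ge\max\Big\{\frac1{4p},\ \frac1{2\sqrt{p\eta\mu}},\ \frac\gamma{4\mu}\Big\}.\tag{23}$$
Since $\eta\le2/L$, this proves the lower bound of order $N/s+\sqrt{N\kappa/s}$ for both classes.

It remains to show $\mathcal T\gtrsim\omega\kappa$ when $s<N$. Let $c$ be the constant of Theorem 3.

- If $\gamma>c\,\omega L$, then (23) gives $\mathcal T\ge c\,\omega\kappa/4$.
- If $\mu>c\,\eta L^2/(Ns)$, then $p\eta\mu<s^2/(c\kappa^2)$, and (23) gives $\mathcal T\ge\sqrt c\,\kappa/(2s)\ge\sqrt c\,\omega\kappa/2$.
- Otherwise Theorem 3 applies, and $\mathcal T=\infty$. ∎

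## References

1. D. A. E. Acar, Y. Zhao, R. Matas Navarro, M. Mattina, P. N. Whatmough, V. Saligrama. Federated learning based on dynamic regularization. ICLR, 2021. arXiv:2111.04263.
2. S. Dai, M. Yan. Federated optimization under averaged strong convexity assumption. arXiv:2611.39302, 2026.
3. S. Dai, J. Pan, M. Yan. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.
4. A. Defazio. A simple practical accelerated method for finite sums. NeurIPS, 2016.
5. L. Condat, P. Richtárik. A simple linear convergence analysis of the Point-SAGA algorithm. arXiv:2405.19951, 2024.
6. M. Grudzień, G. Malinovsky, P. Richtárik. Can 5th generation local training methods support client sampling? Yes! AISTATS, 2023.
7. Y. Sun, L. Shen, T. Huang, L. Ding, D. Tao. FedSpeed: larger local interval, less communication round, and higher generalization accuracy. ICLR, 2023. arXiv:2302.10429.
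8. A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.
9. S. Shalev-Shwartz. SDCA without duality, regularization, and individual convexity. ICML, 2016.
10. A. Nitanda. Stochastic proximal gradient descent with acceleration techniques. NeurIPS, 2014.
11. D. Driggs, M. J. Ehrhardt, C.-B. Schönlieb. Accelerating variance-reduced stochastic gradient methods. Math. Program. 191, 2022.
12. G. Lan, Y. Zhou. Random gradient extrapolation for distributed and stochastic optimization. SIAM J. Optim. 28, 2018.
13. G. Lan, Z. Li, Y. Zhou. A unified variance-reduced accelerated gradient method for convex optimization. NeurIPS, 2019.
14. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26, 2016.
15. B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
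16. M. Assran, M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. ICML, 2020.
17. Z. Charles, K. Rush. Iterated vector fields and conservatism, with applications to federated learning. arXiv:2109.03973, 2021.
18. M. Büttiker. Transport as a consequence of state-dependent diffusion. Z. Phys. B 68, 1987.
19. H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.
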